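# A sharp Hölder threshold for improving second-order necessary conditions in multiobjective optimization with 2-regular degenerate equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Constantin gave necessary conditions for weak minima and for strict minima of order two of locally Lipschitz multiobjective problems with a 2-regular equality constraint $h(x)=0$, $h'(\bar x)=0$. They are stated through the Clarke and Páles–Zeidan derivatives. We determine how smooth the objectives and the inequality constraints must be before these conditions can be improved. Suppose that the space is finite dimensional, that the objectives and active inequality constraints number at least two, and that their Páles–Zeidan derivatives are bounded on the unit sphere. For $C^{1,\alpha}$ data, $0<\alpha<1$, the condition for weak minima is the strongest one expressible through these derivatives if and only if $\alpha\le 1/3$ or the cone $\{v: h''(\bar x)(v,v)=0\}$ is a finite union of linear subspaces. The same holds for strict minima of order two, once a uniform margin is put into the condition. For $\alpha>1/3$ we prove a stronger multiplier rule and, when at most two functions are active in the critical direction, a stronger primal condition. Both fail at $\alpha=1/3$. For an arbitrary number of functions the primal condition holds when $\alpha>1/2$ and fails at $\alpha=1/2$.

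**Keywords** Weak local minimum · Strict local minimum of order two · Degenerate equality constraints · 2-regularity · Páles–Zeidan derivative · Hölder continuous gradient

**Mathematics Subject Classification** 90C29 · 90C46 · 49J52

## 1 Introduction

The subject of this paper is the problem

$$\text{Minimize } f(x) \text{ subject to } g_i(x)\le 0,\ i=1,\dots,m, \text{ and } h(x)=0, \tag{P}$$

where $x\in\mathbb R^q$, and $f=(f_1,\dots,f_p)$ and the $g_i$ are locally Lipschitz. The map $h$ has values in $\mathbb R^r$, is three times differentiable at the feasible point $\bar x$, and is degenerate there: $h'(\bar x)=0$.

The classical multiplier rule says nothing at such a point. For smooth scalar problems, informative conditions under 2-regularity go back to Tret'yakov [16] and Avakov [4]; see also [3,13]. Izmailov and Solodov [11] lowered the smoothness required of $h$. Constantin [6,7] treated locally Lipschitz $f$ and $g$ by means of the Clarke derivative and the second-order derivative of Páles and Zeidan. She obtained primal conditions for weak minima and for strict minima of order two and, under differentiability assumptions, Kuhn-Tucker multiplier rules.

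We ask whether the same derivatives can yield more. A necessary condition cannot be improved if every problem that satisfies it has the same derivatives as some problem with a minimum at $\bar x$. This way of judging a condition is due to Gfrerer [8], who studied best possible second-order conditions in the smooth setting and treated the degenerate case in [9]. It is also known that the validity of conditions with directional second derivatives depends on the smoothness of the data, the usual assumption being $C^{1,1}$; see Ginchev, Guerraggio and Rocca [10]. We know of no published result that locates the smoothness at which the conditions for 2-regular constraints stop being best possible.

We show that, for data of class $C^{1,\alpha}$, $0<\alpha<1$, with Páles–Zeidan derivatives bounded on the unit sphere, the change occurs at $\alpha=1/3$. For $\alpha\le1/3$ and every 2-regular $h$, Constantin's condition for weak minima cannot be improved, even by a condition that uses all of $h$ and all directions at once. Her condition for strict minima of order two can gain only a uniform margin. For $\alpha>1/3$, with at least two objectives and active inequality constraints in total, both can be improved for every 2-regular $h$, unless the zero cone of $h''(\bar x)$ is a finite union of linear subspaces. In that exceptional case the result for $\alpha\le 1/3$ extends to all $\alpha<1$.

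The exponent has a simple origin. At distance $t$ from $\bar x$, the set $\{h=0\}$ has curvature of order $1/t$. A sideways step of length $t^{3/2}$ along it therefore changes a linear function by an amount of order $t^2$, which derivatives taken along rays do not register. This change can be cancelled by a bump of height $t^2$ and width $t^{3/2}$, and such bumps are bounded in $C^{1,\alpha}$ exactly when $\alpha\le1/3$.

Sect. 2 contains definitions and two lemmas. Sect. 3 gives the stronger conditions for $\alpha>1/3$. Sect. 4 gives the lower bound (Theorem 4) and the main result (Theorem 5).

## 2 Preliminaries

We take $\bar x=0$ and $f(0)=0$, and we omit inactive constraints, so $g(0)=0$. Put $n=p+m$ and
$$\varphi=(\varphi_1,\dots,\varphi_n)=(f_1,\dots,f_p,g_1,\dots,g_m).$$
A *system* is such a map $\varphi$, Lipschitz near $0$, with $\varphi(0)=0$. The unit sphere of $\mathbb R^q$ is $\mathbb S$. For $0<\alpha\le1$, a function is $C^{1,\alpha}$ if its gradient is $\alpha$-Hölder near $0$, and $[\,\cdot\,]_\alpha$ is the Hölder seminorm. The letter $C$ denotes constants, and $0\cdot(-\infty)=0$.

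The origin is a *weak local minimum* of (P) if $\max_{k\le p}f_k(x)\ge0$ for all feasible $x$ near $0$. It is a *strict local minimum of order two* [12] if $\max_{k\le p}f_k(x)\ge c|x|^2$ for these $x$ and some $c>0$.

**Definition 1** The Clarke derivative [5] and the Páles–Zeidan derivative [14] of $\varphi_k$ at $0$ are
$$\sigma_k(v)=\limsup_{x\to0,\ t\to0^+}\frac{\varphi_k(x+tv)-\varphi_k(x)}{t},\qquad d_k(v)=\limsup_{t\to0^+}\,2\,\frac{\varphi_k(tv)-t\sigma_k(v)}{t^2}.$$
Two systems are *equivalent* if they have the same functions $\sigma_k$ and $d_k$, $k=1,\dots,n$, on all of $\mathbb R^q$.

Each $\sigma_k$ is finite and sublinear. Each $d_k$ has values in $[-\infty,\infty]$ and is positively homogeneous of degree two. If $\varphi_k$ is $C^1$, then $\sigma_k$ is the linear functional $a_k=\nabla\varphi_k(0)$.

Throughout, $h$ is three times Fréchet differentiable at $0$, with $h(0)=0$ and $h'(0)=0$. In particular, $h''$ exists near $0$. With $B=h''(0)$ and $T(v)=h'''(0)(v,v,v)$,
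$$h(x)=\tfrac12B(x,x)+\tfrac16T(x)+o(|x|^3),\quad h'(x)=B(x,\cdot)+O(|x|^2),\quad h''(x)=B+O(|x|). \tag{1}$$
Let $Z=\{v:B(v,v)=0\}$.

**Definition 2** The map $h$ is *2-regular* [16] if $B(v,\cdot)$ is onto for every $v\in Z\setminus\{0\}$. A 2-regular $h$ is *flat* if $B(\xi,\xi)=0$ whenever $v\in Z\setminus\{0\}$ and $B(v,\xi)=0$.

The set of critical directions is $\Gamma=\{v\in Z\setminus\{0\}:\sigma_k(v)\le0\text{ for all }k\}$. For $v\in\Gamma$ let
$$J(v)=\{k:\sigma_k(v)=0\},\qquad W(v)=\{w:T(v)+3B(v,w)=0\}.$$

**Theorem 1** (Constantin, Theorem 11, [7]) *Let $h$ be 2-regular and let $0$ be a strict local minimum of order two of (P). Then there are no $v\in\Gamma$ and $w\in W(v)$ such that $\sigma_k(w)+d_k(v)\le0$ for all $k\in J(v)$, with strict inequality when $k>p$.*

For $\beta\ge0$ consider the following condition.

$(N_\beta)$: There are no $v\in\Gamma$ and $w\in W(v)$ such that, for all $k\in J(v)$,
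$$\sigma_k(w)+d_k(v)<\beta|v|^2\ \text{ if }k\le p,\qquad \sigma_k(w)+d_k(v)<0\ \text{ if }k>p.$$

Let $h$ be 2-regular. A weak local minimum satisfies $(N_0)$. This is the condition of [6], and it also follows from Theorem 1 applied to the objectives $f_k+\varepsilon|x|^2$. A strict local minimum of order two is a weak local minimum of the objectives $f_k-\frac\beta2|x|^2$ for some $\beta>0$, so it satisfies $(N_\beta)$. This is Theorem 1 with a uniform margin.

Since $W(v)\neq\emptyset$, condition $(N_0)$ forces $J(v)\ne\emptyset$ for all $v\in\Gamma$, that is,
$$\max_k\sigma_k(v)\ge0\quad\text{for all }v\in Z. \tag{2}$$

**Definition 3** Fix $h$, $p$, $m$, and consider the $C^{1,\alpha}$ systems whose $d_k$ are bounded on $\mathbb S$.

i) *The condition for weak minima is exact for $C^{1,\alpha}$* if every such system that satisfies $(N_0)$ is equivalent to a $C^{1,\alpha}$ system for which $0$ is a weak local minimum.

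ii) *The condition for strict minima is exact for $C^{1,\alpha}$* if every such system that satisfies $(N_\beta)$ for some $\beta>0$ is equivalent to a $C^{1,\alpha}$ system for which $0$ is a strict local minimum of order two.

Thus a condition is exact if and only if, in this class, it implies every necessary condition that depends only on $h$, the $\sigma_k$ and the $d_k$.

The next two lemmas use standard arguments.

**Lemma 1** *Let $h$ be 2-regular.*

*i) There is $\kappa>0$ such that $|\nu\cdot B(v,\cdot)|\ge\kappa|\nu|$ for all $v\in Z\cap\mathbb S$ and $\nu\in\mathbb R^r$.*

*ii) Let $v\in Z\setminus\{0\}$. For small $t>0$ and $u$ near $v$, there is $u'$ with $h(tu')=0$ and $|u'-u|\le Ct^{-2}|h(tu)|$.*

*iii) $\operatorname{dist}(x,Z)\le C|x|^2$ for all small $x$ with $h(x)=0$.*

*iv) $h$ is flat if and only if $Z$ is a finite union of linear subspaces.*

*Proof* Part i) follows by compactness.

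Put $H_t(u)=t^{-2}h(tu)$ and $H_0(u)=\frac12B(u,u)$, and let $R$ be a right inverse of $B(v,\cdot)$. By (1), $H_t(u)\to0$ and $H_t'(u)\to B(v,\cdot)$ as $(t,u)\to(0,v)$. So, for $(t,u)$ near $(0,v)$, the map $y\mapsto y-H_t(u+Ry)$ is a $\frac12$-contraction of the ball $|y|\le2|H_t(u)|$ into itself. Its fixed point gives ii).

The case $t=0$ and compactness give $\operatorname{dist}(u,Z)\le C|B(u,u)|$ on $\mathbb S$. If $h(x)=0$ and $u=x/|x|$, then $B(u,u)=O(|x|)$. This proves iii).

The set $Z\setminus\{0\}$ is a manifold whose tangent space at $v$ is $\ker B(v,\cdot)$. If $h$ is flat, this subspace contains $v$ and lies in $Z$, so it coincides with $Z$ near $v$. By compactness of $Z\cap\mathbb S$, finitely many such subspaces cover $Z$. Conversely, a finite union of subspaces contains all its tangent vectors. □

For example, if $r=1$ and $B$ is nondegenerate and indefinite, then $h$ is flat only when $q=2$.

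**Lemma 2** *Let $h$ be 2-regular, $v\in\Gamma$, and $D_k\in[-\infty,\infty)$ for $k\in J(v)$. Suppose that no $w\in W(v)$ satisfies $\sigma_k(w)+D_k<0$ for all $k\in J(v)$. Then there are $\lambda_k\ge0$, $k\in J(v)$, with sum $1$, and $\nu\in\mathbb R^r$ such that*
$$\sum\lambda_k\sigma_k(w)+3\nu\cdot B(v,w)\ge0\ \text{ for all }w,\qquad \sum\lambda_kD_k+\nu\cdot T(v)\ge0. \tag{3}$$

*Proof* Put $\lambda_k=0$ if $D_k=-\infty$, and discard these indices. The convex set
$$\{(y,\,T(v)+3B(v,w)):\ w\in\mathbb R^q,\ y_k>\sigma_k(w)+D_k\text{ for all }k\}$$
omits the origin, so some nonzero functional $(\lambda,\nu)$ is nonnegative on it. Then $\lambda\ge0$ and
$$\sum\lambda_k(\sigma_k(w)+D_k)+\nu\cdot(T(v)+3B(v,w))\ge0\quad\text{for all }w.$$
As $B(v,\cdot)$ is onto, $\lambda\ne0$. Normalizing and using homogeneity in $w$, we get (3). □

For linear $\sigma_k$ and $D_k=d_k(v)$, (3) is the multiplier rule in Theorem 6 of [7], on which the Kuhn-Tucker Theorems 7 and 8 of [7] rest. It clearly implies the hypothesis of Lemma 2. Hence the exactness of $(N_0)$ is also the exactness of that rule.

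## 3 Stronger necessary conditions for (P) with Hölder exponent above 1/3

The first result adds a free vector $\xi$ to the system in Theorem 1. The choice $\xi=0$ gives Constantin's conditions.

**Theorem 2** *Let $h$ be 2-regular, let $0$ be a weak local minimum of (P), and let $v\in\Gamma$. Suppose that $\varphi_k$ is $C^{1,\alpha}$ for $k\in J(v)$, and that either $\alpha>1/2$, or $\alpha>1/3$ and $|J(v)|\le2$. Then no pair $(\xi,w)$ solves*
$$\begin{cases}a_k\xi=0,\quad a_kw+d_k(v)<0,\qquad k\in J(v),\\ B(v,\xi)=0,\quad T(v)+3B(v,w)+3B(\xi,\xi)=0.\end{cases} \tag{4}$$
*If $0$ is a strict local minimum of order two, the inequalities with $k\le p$ may be made nonstrict.*

*Proof* The last assertion follows from the first, applied to the objectives $f_k-\frac\beta2|x|^2$.

Suppose that $(\xi,w)$ solves (4). Choose real numbers $D_k>d_k(v)$ and $\gamma>0$ with $a_kw+D_k\le-4\gamma$ for $k\in J(v)$. Choose $w_1$ with $B(v,w_1)=-B(\xi,\xi)$. Then $w_0=w-w_1\in W(v)$.

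Let $\zeta=\zeta(t)$ be any real function such that $s=t(1+\zeta^2)\to0$ as $t\to0^+$, and put
$$u=v+t^{1/2}\zeta\xi+\tfrac t2(w_0+\zeta^2w_1).$$
By (1),
$$t^{-2}h(tu)=\tfrac t6\big(T(v)+3B(v,w_0)\big)+\tfrac{t\zeta^2}2\big(B(v,w_1)+B(\xi,\xi)\big)+o(s)=o(s).$$
Lemma 1 ii) gives $x_t=tu+o(ts)$ with $h(x_t)=0$. Since $x_t/t\to v$, we have $\varphi_k(x_t)<0$ for $k\notin J(v)$ and small $t$.

For $k\in J(v)$ we use
$$\varphi_k(x)\le\varphi_k(tv)+\nabla\varphi_k(tv)(x-tv)+C|x-tv|^{1+\alpha}. \tag{5}$$
Here $|x_t-tv|^2=O(t^3(1+\zeta^2))$. Because $1/3<\alpha\le1$, the last term of (5) at $x=x_t$ is $o(t^2(1+\zeta^2))$. Therefore
$$2t^{-2}\varphi_k(x_t)\le P_k(\zeta)+o(1)(1+\zeta^2), \tag{6}$$
where
$$P_k(\zeta)=(D_k+a_kw_0)+M_k\zeta+(a_kw_1)\zeta^2,\qquad M_k=2t^{-1/2}\nabla\varphi_k(tv)\xi=O(t^{\alpha-1/2}).$$
The estimate of $M_k$ uses $a_k\xi=0$.

It suffices to find $\zeta(t)$ with $t\zeta^2\to0$ and
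$$P_k(\zeta)\le-\gamma(1+\zeta^2),\qquad k\in J(v). \tag{7}$$
Indeed, (6) then makes all $\varphi_k(x_t)$ negative, which contradicts minimality.

If $\alpha>1/2$, take $\zeta=1$. Otherwise $|J(v)|\le2$. Write $\zeta=\tan\theta$ with $|\theta|<\pi/2$. Then
$$\frac{P_k(\zeta)}{1+\zeta^2}=\frac{D_k+a_kw}2+R_k\cos(2\theta-\theta_k)$$
for some $\theta_k$ and $0\le R_k\le R$, where we may take $R\ge\gamma$ and $R=O(1+t^{\alpha-1/2})$. The $k$-th inequality of (7) holds when $\cos(2\theta-\theta_k)\le\gamma/R$, hence on a set of $\theta$ of measure at least $\pi/2+\gamma/R$. Two such sets meet in measure at least $2\gamma/R$. So (7) holds for some $\theta$ with $|\theta|\le\pi/2-\gamma/(2R)$. Then $|\zeta|\le2R/\gamma$, and $t\zeta^2\to0$. □

The last step is a quantitative form of a fact about two quadratic forms that also follows from Yuan's lemma [17]. Displacements of order between $t$ and $t^2$ are familiar from the work of Penot [15]. The point of Theorem 2 is the smoothness under which they can be used. For three functions, the exponent $1/2$ cannot be lowered.

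**Example 1** In $\mathbb R^3$ let $h=x_1x_2+x_3^2$, $m=0$, and
$$f_1=2x_2+x_1^2,\qquad f_2=2|x|^{1/2}x_3-x_1^2,\qquad f_3=-2|x|^{1/2}x_3-x_1^2.$$
The map $h$ is 2-regular. The objectives are $C^{1,1/2}$, since $|x|^{1/2}x_3$ is positively homogeneous of degree $3/2$ and smooth away from $0$.

If $h(x)=0$ and $f_2(x),f_3(x)<0$, then $4x_3^2<|x_1|^3$. Hence $|x_2|<x_1^2/4$ and $f_1(x)>0$. So $0$ is a weak local minimum. Nevertheless $v=e_1$, $\xi=e_3$, $w=-2e_2$ solve (4), with $a_kw+d_k(v)=-2$ for all $k$.

The multiplier rule can be improved for $\alpha>1/3$ with any number of functions, and without 2-regularity.

**Theorem 3** *Let $0$ be a weak local minimum of (P), let $v\in\Gamma$, and put $J=J(v)$. Suppose that, for $k\in J$, $\varphi_k$ is $C^{1,\alpha}$ with $\alpha>1/3$ and $d_k(v)$ is finite. Then there are $\lambda_k\ge0$, $k\in J$, and $\nu\in\mathbb R^r$, not all zero, such that*
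$$\sum\lambda_ka_k+3\nu\cdot B(v,\cdot)=0,\qquad\sum\lambda_kd_k(v)+\nu\cdot T(v)\ge0, \tag{8}$$
*and the form $\nu\cdot B$ has at most $|J|+r-1$ negative eigenvalues. If $h$ is 2-regular, then $\lambda\ne0$.*

*Proof* Fix $\varepsilon\in(0,1)$. For small $t>0$ and $z\in\mathbb R^q$ with $|z|\le2\varepsilon^{-1/2}$, put $x=tv+t^{3/2}z$. Define $F(z),y\in\mathbb R^J\times\mathbb R^r$ by
$$F_k(z)=2t^{-1/2}\nabla\varphi_k(tv)z,\qquad y_k=d_k(v)+\varepsilon,\qquad k\in J,$$
$$F_0(z)=6t^{-3}\big(h(x)-h(tv)\big),\qquad y_0=6t^{-3}h(tv).$$
Let $Q=(-\infty,0]^J\times\{0\}$.

For small $t$, no such $z$ satisfies $F(z)+y\in Q$. Otherwise $h(x)=0$, $\varphi_k(x)<0$ for $k\notin J$, and (5) gives
$$2t^{-2}\varphi_k(x)\le-\varepsilon/2+O(t^{(3\alpha-1)/2})<0,\qquad k\in J,$$
uniformly in $z$, which contradicts minimality. Fix such a $t\le\varepsilon^2$.

Minimize
$$\tfrac N2\operatorname{dist}(F(z)+\theta y,Q)^2+\varepsilon|z|^2-\theta\quad\text{over } |z|\le2\varepsilon^{-1/2},\ |\theta|\le1,$$
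where $N$ is so large that the first term exceeds $1$ whenever $\theta=1$. The value at $(0,0)$ is $0$. Hence a minimizer $(z,\theta)$ satisfies $\varepsilon|z|^2\le\theta<1$ and is an interior point.

Let $\eta$ be the gradient of the $C^1$ function $\frac N2\operatorname{dist}(\cdot,Q)^2$ at $F(z)+\theta y$. Then $\eta_k\ge0$ for $k\in J$, and stationarity gives
$$\eta\cdot y=1,\qquad\sum_{k\in J}\eta_k\nabla\varphi_k(tv)+3t^{-1}\eta_0\cdot h'(x)+\varepsilon t^{1/2}z=0. \tag{9}$$
As $y\ne0$, the subspace $\Pi=\{\xi:F'(z)\xi\in\mathbb Ry\}$ has codimension at most $|J|+r-1$. If $F'(z)\xi+\tau y=0$, then moving from $(z,\theta)$ to $(z+s\xi,\theta+s\tau)$ changes $F(z)+\theta y$ by $\frac{s^2}2F''(z)(\xi,\xi)+o(s^2)$. Minimality therefore gives
$$6\eta_0\cdot h''(x)(\xi,\xi)+2\varepsilon|\xi|^2\ge0,\qquad\xi\in\Pi. \tag{10}$$

Now let $\varepsilon\to0$. Then $t^{1/2}z\to0$, $x/t\to v$, $y_k\to d_k(v)$ and $y_0\to T(v)$. By (9), $|\eta|$ stays away from $0$. Along a subsequence, $\eta/|\eta|\to(\lambda,\nu)$ and the subspaces $\Pi$ converge. Divide (9) and (10) by $|\eta|$ and use (1). We obtain (8), and $\nu\cdot B$ is nonnegative on the limit subspace. The last assertion follows from the equation in (8). □

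**Corollary 1** *In Theorem 3, suppose that every form $\nu\cdot B$, $\nu\ne0$, has at least $|J|+r$ negative eigenvalues. Then there is $\lambda\ge0$, $\lambda\neq0$, with*
$$\sum\lambda_ka_k=0,\qquad\sum\lambda_kd_k(v)\ge0. \tag{11}$$
*If some $w$ satisfies $a_kw+d_k(v)<0$ for all $k\in J$ with $k>p$, then $\lambda_k>0$ for some $k\le p$.*

*Proof* The eigenvalue bound forces $\nu=0$. The second assertion follows from $\sum\lambda_k(a_kw+d_k(v))\ge0$. □

**Remark 1** Under its hypotheses, Corollary 1 removes from Theorem 7 of [7] the 2-regularity, the multiplier $\nu$, the term with $h'''(0)$, and the equation in the constraint qualification $(C_1)$. Eigenvalue bounds of this kind are known for smooth problems [1,2], and the penalty method is Arutyunov's [2]. Here it is applied at the scale $t^{3/2}$, which allows data that are not twice differentiable.

## 4 Exactness of the necessary conditions for (P) up to the Hölder exponent 1/3

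The following theorem is the lower bound. It applies to locally Lipschitz systems, so the $\sigma_k$ need not be linear.

**Theorem 4** *Let $h$ be 2-regular. Let the system $\varphi$ satisfy $(N_\beta)$ for some $\beta\ge0$, and suppose that*
$$d_k(v)<+\infty\quad\text{for all }v\in\Gamma,\ k\in J(v). \tag{12}$$
*Let $0<\alpha<1$, and assume one of the following:*

*a) $\alpha<1/3$;*

*b) $\alpha=1/3$ and all $d_k$ are bounded below on $\mathbb S$;*

*c) $h$ is flat.*

*Then there are $C^{1,\alpha}$ functions $\psi_k$ such that the system $(\sigma_k+\psi_k)_{k\le n}$ is equivalent to $\varphi$ and has a weak local minimum at $0$. If $\beta>0$, the minimum is strict of order two.*

Assumption (12) is the finiteness assumption of Theorems 6–8 in [7]. The proof has three steps. We first replace $\varphi$ by a system that varies slowly with the direction and satisfies the condition along each ray for all small $t$, not only in the upper limit. We then show that the points violating minimality keep a definite distance from every ray. Finally, we raise the functions near those points.

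Write $L(t)=\log(1/t)$.

**Lemma 3** *Let $h$ be 2-regular and let $\varphi$ satisfy $(N_0)$. There are functions $\hat\psi_k$, smooth in a punctured neighborhood of $0$ and zero at $0$, such that:*

*i) $|\nabla^j\hat\psi_k(x)|\le C|x|^{2-j}L(|x|)$ for $j=0,1,2$;*

*ii) $\limsup_{t\to0^+}2t^{-2}\hat\psi_k(tv)=d_k(v)$ for all $v$;*

*iii) for all $v\in\Gamma\cap\mathbb S$ and $w\in W(v)$,*
$$\liminf_{t\to0^+}\ \max_{k\in J(v)}\big[\sigma_k(w)+2t^{-2}\hat\psi_k(tv)\big]\ge0;$$

*iv) if all $d_k$ are bounded below on $\mathbb S$, then $\hat\psi_k(x)\ge-C|x|^2$.*

*The $\hat\psi_k$ are $C^{1,\alpha}$ for every $\alpha<1$, and the system $\hat\varphi_k=\sigma_k+\hat\psi_k$ is equivalent to $\varphi$.*

*Proof* For large integers $l$, define continuous functions on $\mathbb S$ by
$$u_{k,l}(v)=\max_{2^{-l-1}\le t\le2^{-l}}2t^{-2}\big(\varphi_k(tv)-t\sigma_k(v)\big).$$
If all $d_k\ge-M$ on $\mathbb S$, replace $u_{k,l}$ by $\max(u_{k,l},-M)$. In either case $\limsup_l u_{k,l}=d_k$. Put $U_k^{i,j}=\max_{i\le l\le j}u_{k,l}$, so that $\sup_jU_k^{i,j}\ge d_k$.

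Fix $i$. For $j\ge i$, let $O_j$ be the set of $(v,w)\in\mathbb S\times\mathbb R^q$ such that
$$\sigma_k(v)>-1/i\quad\text{and}\quad\sigma_k(w)+U_k^{i,j}(v)>-1/i\quad\text{for some }k. \tag{13}$$
These sets are open and increase with $j$. By $(N_0)$, they cover the compact set
$$\{(v,w):v\in\Gamma\cap\mathbb S,\ w\in W(v),\ |w|\le i\}.$$
So a single set $O_{j(i)}$ covers it. We choose $j(i)$ increasing in $i$.

Define $\mathbb R^n$-valued functions $V_{2i}=U^{i,j(i)}$ and $V_{2i+1}=U^{i,j(i+1)}$. Componentwise,
$$V_{2i+1}\ge V_{2i},\qquad V_{2i+1}\ge V_{2i+2},\qquad\limsup_lV_l=(d_1,\dots,d_n). \tag{14}$$
Choose smooth $E_l:\mathbb S\to\mathbb R^n$ with $V_l\le E_l\le V_l+1/l$. Choose $\rho_l>0$ with $\rho_{l+1}\le\rho_l/4$, so small that the $C^2$ norms of $E_l$ and $E_{l+1}$ are at most $L(2\rho_l)$. Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $v\in\mathbb S$ and $2\rho_{l+1}\le t\le2\rho_l$, put
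$$\hat\psi(tv)=\tfrac{t^2}2\Big[\omega(t/\rho_l)E_l(v)+\big(1-\omega(t/\rho_l)\big)E_{l+1}(v)\Big].$$
The pieces join smoothly, and i) and iv) hold by construction. The bracket is a convex combination of $E_l(v)$ and $E_{l+1}(v)$, and it equals $E_l(v)$ at $t=2\rho_l$. This gives ii).

By (14), the bracket is componentwise at least $V_{2i}(v)$, where $2i$ is the even one of $l$ and $l+1$. For fixed $v\in\Gamma\cap\mathbb S$ and large $i$, the inequality $\sigma_k(v)>-1/i$ forces $k\in J(v)$. Hence (13) gives iii).

By i), $\nabla\hat\psi_k(0)=0$, and integration along segments shows that $\nabla\hat\psi_k$ has modulus of continuity $O(\delta L(\delta))$. The Clarke derivative of the sublinear function $\sigma_k$ at $0$ is $\sigma_k$, and adding $\hat\psi_k$ does not change it. Equivalence now follows from ii). □

For $0<\varepsilon\le1$, let $A_\varepsilon$ be the set of points $x\neq0$, in a fixed small ball about $0$, such that
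$$h(x)=0\quad\text{and}\quad\hat\varphi_k(x)\le-\varepsilon|x|^2\ \text{ for all }k.$$

**Lemma 4** *Under the hypotheses of Lemma 3 and (12), there is $c>0$ with the following property. Put $\delta_\varepsilon(t)=t/L(t)^2$ if $h$ is flat, and $\delta_\varepsilon(t)=c\,\varepsilon^{1/2}t^{3/2}$ otherwise. Then, for every $v\in\mathbb S$ and $\varepsilon\in(0,1]$,*
$$\operatorname{dist}(tv,A_\varepsilon)\ge\delta_\varepsilon(t)\quad\text{for all sufficiently small }t>0.$$

How small $t$ must be may depend on $v$ and $\varepsilon$, but $c$ does not.

*Proof* Let $K$ be a Lipschitz constant of the $\sigma_k$, and choose $c$ with $K\|B\|c^2\le\kappa$. Suppose that $x=tv+z\in A_\varepsilon$ and $|z|<\delta_\varepsilon(t)$ along a sequence $t\to0^+$. Then $z=o(t)$. From $h(x)=0$ and $\hat\varphi_k(x)\le0$ we get $v\in\Gamma$.

Pass to a subsequence along which $2t^{-2}\hat\psi_k(tv)\to D_k$ for $k\in J(v)$. By (12) and Lemma 3 ii), $D_k<+\infty$. By Lemma 3 iii), Lemma 2 applies and gives $(\lambda,\nu)$ satisfying (3). The first part of (3) and Lemma 1 i) give $3\kappa|\nu|\le K$.

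By Lemma 3 i), $\hat\psi_k(x)-\hat\psi_k(tv)=O(tL(t)|z|)=o(t^2)$. By (1), the equation $h(x)=0$ reads
$$-3B(v,z)=\tfrac{t^2}2T(v)+\tfrac3{2t}B(z,z)+o(t^2). \tag{15}$$
By (3), $\sum\lambda_k\sigma_k(x)\ge-3\nu\cdot B(v,x)=-3\nu\cdot B(v,z)$. Therefore
$$\begin{aligned}-\varepsilon|x|^2\ge\sum\lambda_k\hat\varphi_k(x)&\ge\frac{t^2}2\Big(\sum\lambda_kD_k+\nu\cdot T(v)\Big)+\frac3{2t}\,\nu\cdot B(z,z)+o(t^2)\\&\ge-\frac K{2\kappa t}|B(z,z)|+o(t^2).\end{aligned} \tag{16}$$
If $h$ is not flat, the last expression is at least $-\varepsilon t^2/2+o(t^2)$ by the choice of $c$. This is impossible, since $|x|/t\to1$.

If $h$ is flat, write $z=z'+z''$ with $z'\in\ker B(v,\cdot)$ and $z''$ orthogonal to this kernel. Then $B(z',z')=0$ and $|z''|\le C|B(v,z)|$, so $|B(z,z)|\le C|z||B(v,z)|$. As $z=o(t)$, (15) gives $B(v,z)=O(t^2)$. Hence $B(z,z)=o(t^3)$, and (16) is again impossible. □

*Proof of Theorem 4* First let $\beta=0$. Put $\ell(t)=1$ in case b), and $\ell(t)=L(t)$ otherwise. Let $\tau$ range over the sufficiently small powers of $1/2$, and put $S_\tau=\{x:\tau/2\le|x|\le\tau\}$.

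By (2) and Lemma 1 iii), $\max_k\sigma_k(x)\ge-C|x|^2$ for small $x$ with $h(x)=0$. With Lemma 3 i) and iv), this gives a constant $M>0$ such that
$$\max_k\hat\varphi_k(x)\ge-M\tau^2\ell(\tau)\quad\text{if }x\in S_\tau,\ h(x)=0. \tag{17}$$

For $j\ge0$, put $\varepsilon_j=2^{-j}$ and $\delta_{j,\tau}=\delta_{\varepsilon_j}(\tau/4)$, which is at most $\tau/4$. By mollifying an indicator function, choose a smooth $\chi_{j,\tau}:\mathbb R^q\to[0,1]$ that equals $1$ on $A_{\varepsilon_j}\cap S_\tau$, is supported in the open $\delta_{j,\tau}$-neighborhood of that set, and satisfies $|\nabla^i\chi_{j,\tau}|\le C\delta_{j,\tau}^{-i}$ for $i=1,2$. Then
$$[\nabla\chi_{j,\tau}]_\alpha\le C\delta_{j,\tau}^{-1-\alpha}.$$
Define
$$b_0=\sum_\tau M\tau^2\ell(\tau)\chi_{0,\tau},\qquad b_j=\sum_\tau2\varepsilon_j\tau^2\chi_{j,\tau}\quad(j\ge1),\qquad b=\sum_{j\ge0}b_j.$$
We check three properties of $b$.

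(1) *The function $b$ is $C^{1,\alpha}$, and $\nabla b(0)=0$.* The support of $\chi_{j,\tau}$ lies in $\{\tau/4\le|x|\le5\tau/4\}$. So, for fixed $j$, each point belongs to at most three supports. Thus $b_0(x)=O(|x|^2L(|x|))$ and
$$0\le b_j(x)\le C\varepsilon_j|x|^2,\qquad j\ge1. \tag{18}$$
In particular, every $b_j$ vanishes at $0$ together with its gradient. The bounded overlap also gives, for all $j\ge0$,
$$[\nabla b_j]_\alpha\le\begin{cases}C\varepsilon_j^{(1-\alpha)/2}\,\sup_\tau\tau^{(1-3\alpha)/2}\ell(\tau)&\text{if $h$ is not flat},\\[2pt] C\varepsilon_j\,\sup_\tau\tau^{1-\alpha}L(\tau)^5&\text{if $h$ is flat}.\end{cases}$$
In each of the cases a), b), c), the relevant supremum is finite. The bounds are summable in $j$, so the series for $b$ converges in $C^{1,\alpha}$.

(2) *For every $v\in\mathbb S$, $b(tv)=o(t^2)$.* If $\chi_{j,\tau}(tv)\ne0$, then $t\ge\tau/4$, and so
$$\operatorname{dist}(tv,A_{\varepsilon_j})<\delta_{j,\tau}\le\delta_{\varepsilon_j}(t).$$
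By Lemma 4, for each fixed $j$ we have $b_j(tv)=0$ for all small $t$. By (18), the terms with $j>j_0$ contribute at most $C2^{-j_0}t^2$. Since $j_0$ is arbitrary, the claim follows.

(3) *For all small $x\ne0$ with $h(x)=0$, $\max_k\hat\varphi_k(x)+b(x)\ge0$.* Choose $\tau$ with $x\in S_\tau$, and write $\max_k\hat\varphi_k(x)=-\mu|x|^2$. If $\mu\le0$, there is nothing to prove. If $\mu\ge1$, then $x\in A_1$ and $b_0(x)\ge M\tau^2\ell(\tau)$, which suffices by (17). Otherwise $\varepsilon_j\le\mu<2\varepsilon_j$ for some $j\ge1$. Then $x\in A_{\varepsilon_j}$ and $b_j(x)\ge2\varepsilon_j\tau^2\ge\mu|x|^2$.

Put $\psi_k=\hat\psi_k+b+|x|^4$. By Lemma 3 and the first two properties, $\psi_k$ is $C^{1,\alpha}$ and the system $(\sigma_k+\psi_k)$ is equivalent to $\varphi$. By the third property, one of its components is positive at each small $x\ne0$ with $h(x)=0$. If $x$ is feasible for the new system, this component is an objective. This proves the theorem for $\beta=0$.

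If $\beta>0$, subtract $\frac\beta2|x|^2$ from the objectives. The resulting system satisfies $(N_0)$ and the other hypotheses. Apply the construction, and add $\frac\beta2|x|^2$ back to the objectives. The system obtained is equivalent to $\varphi$, and its largest objective is at least $\frac\beta2|x|^2$ at all small feasible points. □

We can now prove the main result.

**Theorem 5** *Let $h$ be 2-regular, $p\ge1$, $p+m\ge2$, and $0<\alpha<1$. The following are equivalent:*

*i) the condition for weak minima is exact for $C^{1,\alpha}$;*

*ii) the condition for strict minima is exact for $C^{1,\alpha}$;*

*iii) $\alpha\le1/3$, or $Z$ is a finite union of linear subspaces.*

*Proof* For a $C^{1,\alpha}$ system the $\sigma_k$ are linear. So iii) implies i) and ii) by Theorem 4 and Lemma 1 iv).

Suppose that $\alpha>1/3$ and $h$ is not flat. Choose $v\in Z\cap\mathbb S$, $\xi$ and $\nu$ such that $B(v,\xi)=0$ and $\nu\cdot B(\xi,\xi)=1$. Put
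$$a=\nu\cdot B(v,\cdot),\qquad e=\tfrac13\nu\cdot T(v),\qquad M=1+|e|.$$
Then $a\ne0$ and $av=a\xi=0$. Define
$$\begin{aligned}\varphi_1(x)&=ax+\tfrac M2|x|^2,\\ \varphi_2(x)&=-ax+\tfrac M2|x|^2-(M+1)\max\big\{0,\ |x|^2-\operatorname{dist}(x,\mathbb R_+v)^{4/3}\big\},\\ \varphi_k(x)&=-\langle v,x\rangle,\qquad k\ge3.\end{aligned}$$
The maximum has Lipschitz constant $O(\rho^{1/3})$ on the ball of radius $\rho$. It vanishes near $0$ on every ray other than $\mathbb R_+v$. Hence $\sigma_1=a$, $\sigma_2=-a$, $J(v)=\{1,2\}$, and
$$d_1=M\ \text{ on }\mathbb S,\qquad d_2=M\ \text{ on }\mathbb S\setminus\{v\},\qquad d_2(v)=-M-2. \tag{19}$$

This system satisfies $(N_1)$. By homogeneity, it suffices to consider $u\in\Gamma\cap\mathbb S$. Then $au=0$, so $1,2\in J(u)$. If $u\ne v$, the inequalities for $k=1,2$ would add up to $2M<2$, which is false. If $u=v$ and $w\in W(v)$, then $aw+d_1(v)=M-e\ge1$, so the inequality for $k=1$ fails.

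By Lemma 3, there is an equivalent $C^{1,\alpha}$ system. It satisfies $(N_1)$ and $(N_0)$, and its $d_k$ are bounded on $\mathbb S$.

Now put $\xi'=(M+1-e)^{1/2}\xi$, and choose $w$ with $T(v)+3B(v,w)+3B(\xi',\xi')=0$. Multiplying by $\nu$ gives $aw=-M-1$. Hence
$$aw+d_1(v)=-1,\qquad-aw+d_2(v)=-1,$$
and $(\xi',w)$ solves (4). By Theorem 2, no equivalent $C^{1,\alpha}$ system has a weak local minimum at $0$. So i) and ii) both fail. □

**Remark 2** Let $h$ be 2-regular and not flat. By Theorem 4 b), the system in the last proof is equivalent to a $C^{1,1/3}$ system with a strict local minimum of order two. For that system (4) is solvable with $|J(v)|=2$, so Theorem 2 fails at $\alpha=1/3$.

Also, the equation in (11) forces $\lambda_1=\lambda_2$, while $d_1(v)+d_2(v)=-2$ by (19). So (11) has no nonzero solution $\lambda\geq 0$. Taking $h=x_1^2+x_2^2+x_3^2-x_4^2-x_5^2-x_6^2$ on $\mathbb R^6$, we see that Corollary 1 and Theorem 3 fail at $\alpha=1/3$ as well.

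The function $d_2$ in (19) is discontinuous. The threshold also appears for the derivatives of polynomials.

**Example 2** In $\mathbb R^3$ let $m=0$ and
$$h=x_1x_2+x_3^2-x_1^3,\qquad f_1=x_2-\tfrac12x_1^2,\qquad f_2=-x_2-\tfrac12x_1^2.$$
The map $h$ is 2-regular. The critical directions are $v=(v_1,0,0)$, $v_1\neq0$, and $W(v)=\{w:w_2=2v_1^2\}$. On $W(v)$ we have $a_1w+d_1(v)=|v|^2$, so $(N_1)$ holds. By Theorem 4, some pair of $C^{1,1/3}$ objectives with the same $\sigma_k$ and $d_k$ has a strict local minimum of order two at $0$.

On the other hand, $v=e_1$, $\xi=e_3$, $w=0$ solve (4). By Theorem 2, no pair of $C^{1,\alpha}$ objectives with $\alpha>1/3$ and these derivatives has even a weak local minimum at $0$.

## 5 Conclusions

We considered finite dimensional problems with a 2-regular degenerate equality constraint and with Páles–Zeidan derivatives bounded on the unit sphere. Apart from a uniform margin for strict minima, the necessary conditions of [6,7] for these problems cannot be improved in terms of the same derivatives, even for $C^{1,1/3}$ data. When $p+m\ge2$, they can be improved for every exponent in $(1/3,1)$, unless the zero cone of $h''(\bar x)$ is a finite union of subspaces. We do not claim that Theorems 2 and 3 are the strongest conditions for $\alpha>1/3$, and Theorem 4 does not cover systems that violate (12).
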